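# Can a Vector Factor Model Pass for a Matrix One? The Limits of Rearrangement

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Kong, Trapani and Yu (2021) determine the factor structure of a matrix time series on the premise that its loadings have Kronecker form. We ask how far this premise can be secured, or checked, when the arrangement of the $N=p_1p_2$ series in a $p_1\times p_2$ matrix is free. We take $T$ observations of a $k$-factor vector model with i.i.d. standard normal errors, and $p_1^\gamma\le p_2\le p_1$ for some $\gamma>0$.

For i.i.d. uniform loadings on $[-1,1]^k$, we measure the squared distance from the best arrangement to Kronecker form, with any fixed number $K>k$ of row and column factors. It vanishes if $k=1$, is asymptotic to $\pi^{-1}\ln p_2$ if $k=2$, and has exact order $N^{1-2/k}$ if $k\ge3$.

For i.i.d. loadings with a density bounded below on the cube, we locate the testing boundary up to logarithms. If $T^{k/2}(\ln N)^{3k}=o(p_1)$, a data-dependent arrangement makes the panel indistinguishable, in total variation, from a two-way model with strong factors. If $T^{k/2}/(p_1\ln N)\to\infty$ and $k$ is known, a polynomial-time test detects every arrangement.

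## 1 Introduction

A matrix time series is a panel whose members have been assigned to the cells of a table. Sometimes the data dictate the assignment, as with indicators recorded for several countries. Sometimes it is constructed, as when series are sorted on estimated characteristics, or when a long vector is folded to save parameters.

Without the assignment, the natural description of the panel is the vector factor model
$$x_{a,t}=\lambda_a'f_t+u_{a,t},\qquad 1\le a\le N,\quad 1\le t\le T,\tag{1}$$
with $k$ factors and loading matrix $\Lambda=(\lambda_1,\dots,\lambda_N)'$. This paper studies how much matrix structure the assignment alone can create.

### 1.1 The two-way factor model and the layout

The two-way model of Wang, Liu and Chen (2019) is
$$X_t=RF_tC'+E_t,\tag{2}$$
where $R$ is $p_1\times k_1$ and $C$ is $p_2\times k_2$. After vectorisation, its loading matrix is $C\otimes R$. He, Kong, Trapani and Yu (2021; henceforth HKTY) estimate $k_1$ and $k_2$. They also separate (2) from the one-way models $RF_t+E_t$ and $F_tC'+E_t$.

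Their theory assumes that one of these forms is correct. Their last section stacks a vector model artificially, so that no row or column factor is visible, and calls for a test of the Kronecker structure.

A *layout* is a bijection $\sigma$ from the cells of a $p_1\times p_2$ table to $\{1,\dots,N\}$. It turns (1) into the matrix series $X_t^\sigma=(x_{\sigma(i,j),t})$. The example of HKTY concerns one unfavourable layout, and it suggests two ways of improving their results. One could look for a favourable layout, under which their assumptions hold. One could also add a preliminary test that tells a true matrix model from a stacked vector. We find the limits of both.

### 1.2 Hypotheses of interest and the contribution of this paper

Fix an integer $K$, and consider the following hypotheses.

- $H_0$: $X_t$ follows (2) or a one-way model, with $k_1,k_2\le K$. The errors are i.i.d. $N(0,1)$ and independent of the loadings and factors, which are otherwise unrestricted.
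- $H_1$: $X_t=X_t^\sigma$, where (1) satisfies Assumptions 1 and 2 below. The layout may depend on the loadings, factors and errors.

Theorem 1 concerns the first route. For uniform loadings, it shows that a layout based on the loadings can make the idiosyncratic covariance in (2) bounded only when $k=1$. Theorems 2 and 3 concern the second route. For $K\ge k$, they show that $H_0$ and $H_1$ become distinguishable at $T^{k/2}=p_1$, up to logarithmic factors.

The closest work on testing is Cen and Lam (2025), who supply a test of the Kronecker structure for a given layout. Cai, Chen and Xiao (2022) select the shape of a Kronecker approximation, and Gleich (2024) shows that reorganising entries can improve a low-rank fit. We know of no earlier determination of the optimal error, or of the testing boundary, over all layouts.

Placing one cluster of loadings in each row gives the quantisation error $Np_1^{-2/k}$, familiar from Bonhomme, Lamadon and Manresa (2022). Theorem 1 improves on this by a power of $p_2$ for every $k$.

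Two steps of our proofs extend results from probability. Ambrosio, Stra and Trevisan (2019) and Ambrosio, Goldman and Trevisan (2022) obtain the sharp cost of matching a planar sample to its own law. Lemma 3 gives a sharp lower bound when the target is chosen, after seeing the sample, from an exponentially large family. Han and Niles-Weed (2024) compare a permutation mixture with a product measure. Lemma 4 uses their expansion to show that two Gaussian permutation mixtures with nearby means and equal low-order moments are exponentially close.

Section 2 states the assumptions and treats the best layout. Section 3 treats testing, and Section 4 concludes. All proofs are in the Supplementary Material that follows.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the $\ell^1$ or $L^1$ norm. Positive constants $c,c_0,c_1,\dots$ may change from line to line and do not depend on $p_1,p_2,T$. "W.h.p." means with probability tending to one.

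## 2 Spectra

### 2.1 Assumptions

**Assumption 1.**

(i) $k$ and $K$ are fixed, $\min\{p_2,T\}\to\infty$, and $p_1^\gamma\le p_2\le p_1$ for some $\gamma>0$.

(ii) $Ef_t=0$, $Ef_tf_t'=\Sigma_f$ is positive definite, and $T^{-1}\sum_tf_tf_t'\to\Sigma_f$ in probability.

(iii) The $u_{a,t}$ are i.i.d. $N(0,1)$, and $\lambda_a\in[-1,1]^k$. Loadings, factors and errors are mutually independent.

**Assumption 2.** The $\lambda_a$ are i.i.d., with a fixed density that is bounded away from zero on $[-1,1]^k$.

Assumption 2 describes a panel with no intrinsic rows or columns. The convention $p_2\le p_1$ can always be met by transposition.

### 2.2 The idiosyncratic spectrum under the best layout

Let $\Lambda^\sigma$ be the loading matrix of $\operatorname{Vec}(X_t^\sigma)$, and define
$$D_K=\min_\sigma\ \min_{R,C,\Gamma}\ \|\Lambda^\sigma-(C\otimes R)\Gamma\|_F^2,$$
where $R$ and $C$ have $K$ columns and $\Gamma$ is $K^2\times k$. The matrix $\Gamma$ allows the entries of $F_t$ to be arbitrary linear combinations of $f_t$.

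**Theorem 1.** *Let Assumption 1(i) hold, let the $\lambda_a$ be i.i.d. uniform on $[-1,1]^k$, and let $K\ge k+1$.*

*(i) If $k=1$, then $D_K=O_P(1/p_1)$, and $D_K\ge c/(p_1\ln N)$ w.h.p.*

*(ii) If $k=2$, then $D_K/\ln p_2\to1/\pi$ in probability.*

*(iii) If $k\ge3$, then $D_K=O_P(N^{1-2/k})$, and $D_K\ge cN^{1-2/k}$ w.h.p.*

The upper bounds are attained by additive loadings $\alpha_i+b_j$, which consist of a row effect and a column effect. Interaction terms therefore improve neither the constant in (ii) nor the order in (iii).

What the Kronecker form misses must go into $E_t$. Let $c^*$ be the infimum of
$$\big\|E[\operatorname{Vec}(E_t)\operatorname{Vec}(E_t)'\mid\Lambda]\big\|,\qquad E_t=X_t^\sigma-RF_tC',$$
over all random $F_t$, and all $\sigma,R,C$ that are functions of $\Lambda$ with $k_1,k_2\le K$.

**Corollary 1.** *Under Assumption 1,*
$$\lambda_{\min}(\Sigma_f)D_K/k\le c^*\le1+\|\Sigma_f\|D_K.$$
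*If the conditions of Theorem 1 also hold, then $c^*=O_P(1)$ for $k=1$, and $c^*\to\infty$ in probability for $k\ge2$.*

HKTY assume that the covariance matrix of $\operatorname{Vec}(E_t)$ has bounded absolute row sums, and hence bounded norm. With uniform loadings and $k\ge2$, no sorting on the loadings can bring (1) within that assumption.

## 3 Inference on the matrix structure

### 3.1 Layouts that no test can detect

A layout that also depends on the errors can do much more. Consider the two-way model
$$Y_t=R(I_q\otimes f_t)C'+E_t,\qquad (k_1,k_2)=(kq,q),\tag{3}$$
where $E_t$ has i.i.d. $N(0,1)$ entries, and $(R,C)$, the factors and the errors are independent.

We say that (1) *can pass for* (3) if there is a randomised layout $\hat\sigma$ with
$$d_{TV}\big(\mathcal L(X_1^{\hat\sigma},\dots,X_T^{\hat\sigma}),\ \mathcal L(Y_1,\dots,Y_T)\big)\to0.$$
The rule that produces $\hat\sigma$ may use the observed panel and the law of model (1).

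**Theorem 2.** *Let Assumption 1 hold.*

*(i) Suppose that Assumption 2 holds and $T^{k/2}(\ln N)^{3k}=o(p_1)$. For every fixed $q\ge1$, model (1) can pass for a model (3) with bounded loadings and strong factors. That is, $R'R/p_1$ and $C'C/p_2$ have positive definite limits in probability.*

*(ii) Suppose that the loadings are arbitrary points of $[-1,1]^k$, and $T^{k/2}\le p_1^{1-\epsilon}$ for some $\epsilon>0$. Then (1) can pass for a model (3) with bounded loadings and $q=1+\lceil2/\epsilon\rceil$. Its factors need not all be strong.*

Every procedure, including the strong rule of HKTY, behaves asymptotically on the rearranged panel as it does on (3). In case (i), the same data can thus be made to display $(k,1)$, $(2k,2)$ or $(3k,3)$ strong factors. Taking $q=1$ gives the following.

**Corollary 2.** *Under the conditions of Theorem 2(i), with $K\ge k$, every sequence of tests satisfies*
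$$\liminf\Big\{\sup_{H_0}P(\text{reject})+\sup_{H_1}P(\text{do not reject})\Big\}\ge1.$$

### 3.2 Hypothesis testing and a randomised test

Divide $[-1,1]^k$ into $m$ equal cubes $Q$, with centres $z_Q$ and side $h=2m^{-1/k}$. Put
$$g(v)=v_1\big(1-2\max_l|v_l|\big)_+,\qquad G(v)=\big(g((v-z_Q)/h)\big)_Q\in\mathbb R^m.$$
For a list $y$ of points in $\mathbb R^k$, let $S(y)=\sum_aG(y_a)$. This summary ignores the order of the points. Write $X_{ij}\in\mathbb R^T$ for the series in cell $(i,j)$.

*Step 1.* Draw $k$ distinct cells uniformly at random. Collect their series in a $T\times k$ matrix $Z$, and set $V=Z(Z'Z)^{-1/2}$. Delete the rows of the table that contain these cells.

*Step 2.* For the remaining cells, compute $y_{ij}=T^{-1/2}V'X_{ij}\in\mathbb R^k$. Replace each of the $k$ coordinate matrices of $y$ by its best rank-$K$ approximation, and call the result $\hat\theta$.

*Step 3.* Generate $y^*_{ij}=\hat\theta_{ij}+T^{-1/2}\eta_{ij}$, with $\eta_{ij}$ i.i.d. $N(0,I_k)$.

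*Step 4.* Put $\rho=m^{1/k}T^{-1/2}$, and reject $H_0$ if
$$\Delta:=\frac{\|S(y)-S(y^*)\|_1}{\sqrt{Nm}}>\sqrt\rho.$$

**Theorem 3.** *Let Assumption 1(i) hold, and suppose that $T^{k/2}/(p_1\ln N)\to\infty$. Choose $m$ with $m/(p_1\ln N)\to\infty$ and $m=o(\min\{N,T^{k/2}\})$. Then the rejection probability tends to zero uniformly over $H_0$. Under $H_1$ it tends to one, uniformly over all layouts.*

Under $H_0$, a fit with $O(p_1)$ parameters predicts all $m$ coordinates of $S(y)$. Under $H_1$, these coordinates carry sampling noise that no layout can alter and that so few parameters cannot reproduce.

### 3.3 Remarks

For a $p\times p$ table, the boundary is $T=p^{2/k}$ up to logarithms. Exposing a rearranged one-factor panel requires about as many periods as there are series. With two factors, about $p$ periods are needed.

Corollary 1 and Theorem 2 are compatible because they allow different layouts. Sorting on the loadings leaves a divergent component in the errors when $k\ge2$. Sorting on the data can use the realised errors to mask it.

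Nothing here contradicts HKTY or Cen and Lam (2025), whose layouts are fixed. Below the boundary, however, the data alone cannot establish that an apparent two-way structure was not produced by the arrangement.

## 4 Discussion and conclusions

We have bounded two possible improvements of the HKTY methodology. For uniform loadings, choosing the layout from the loadings yields a bounded idiosyncratic covariance only in the one-factor case. A preliminary test that is safe against every layout requires $T^{k/2}$ to exceed the longer side of the table, up to logarithms, and this is also sufficient.

The results have limits. A factor $(\ln N)^{3k+1}$ separates Theorems 2(i) and 3. Both use Gaussian errors of known variance. The layouts in Theorem 2 are shown to exist, and we do not claim that they are efficiently computable.

## Supplementary Material

### A.1 Preliminary lemmas

Let $\Theta$ be the set of $p_1\times p_2$ arrays $\theta$ of points in $\mathbb R^k$ such that $\|\theta\|_F\le N$ and every coordinate matrix has rank at most $K$.

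**Lemma 1.** *For large $N$, there is a set $\Theta_0$ of at most $e^H$ arrays, with $H=c_0p_1\ln N$, such that every $\theta\in\Theta$ is within Frobenius distance $N^{-2}$ of $\Theta_0$.*

*Proof.* By the singular value decomposition, each coordinate matrix is $UV'$, where $U,V$ have $K$ columns and entries in $[-N,N]$. Round these entries to multiples of $N^{-5}$. The array moves by $O(N^{-7/2})$, and there are at most $(3N^6)^{2kKp_1}$ outcomes. ∎

The coordinates of $G$ are Lipschitz, and at most one is nonzero at any point. Hence $\|G(v)\|_1\le1$ and $\|G(v)-G(w)\|_1\le c_0m^{1/k}\|v-w\|$. For two lists of equal length at most $N$, it follows that
$$\|S(y)-S(\tilde y)\|_1\le c_0m^{1/k}\sqrt N\,\|y-\tilde y\|_F.\tag{4}$$

**Lemma 2.** *Fix $\kappa\in(0,1]$. Let $y$ consist of between $N/2$ and $N$ i.i.d. points, whose density is at least $\kappa$ on $[-\kappa,\kappa]^k$. There is $c=c(\kappa,k)>0$ with the following property. If $m\to\infty$, $m\le cN$, and $\mathcal S\subset\mathbb R^m$ is a deterministic set of at most $e^{cm}$ points, then w.h.p.*
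$$\min_{s\in\mathcal S}\|S(y)-s\|_1\ge c\sqrt{Nm}.$$
*The convergence is uniform over such densities and sets.*

*Proof.* Write the law as a mixture, so that each point is *marked* with probability $\kappa(2\kappa)^k$ and is then uniform on $[-\kappa,\kappa]^k$. For large $m$, at least $c_1m$ cubes $Q$ lie inside this set. Call them *inner*. Call a point *active* if it is marked, lies in an inner cube $Q$, and satisfies $|G_Q(y_a)|\ge1/16$.

The number of active points in an inner cube is binomial, with mean $\bar n\ge c_2N/m$. For small $c$ we have $\bar n\ge8$, so by Chebyshev's inequality this number is at least $\bar n/2$ with probability at least $1/2$. These events are negatively correlated across cubes, because the counts are multinomial. Thus, with probability $1-O(1/m)$, at least $c_1m/4$ cubes have at least $\bar n/2$ active points. Call these cubes *full*.

Condition on the marks, on the inactive points, and on each active point up to reflection through the centre of its cube. Since $g$ is odd, the coordinates $S_Q(y)$ are now independent. Each is a constant plus a Rademacher sum $\xi_Q$, and $E\xi_Q^2\ge c_3N/m$ if $Q$ is full.

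We have $E\xi_Q^4\le3(E\xi_Q^2)^2$. The Paley–Zygmund inequality and symmetry therefore give, for every real $b$,
$$P\big(|\xi_Q+b|^2\ge E\xi_Q^2/2\big)\ge1/24.$$
Fix $s$. By Hoeffding's inequality, except with probability $e^{-c_4m}$, at least $1/48$ of the full cubes satisfy $|S_Q(y)-s_Q|\ge(c_3N/2m)^{1/2}$. Sum over these cubes and take a union bound over $\mathcal S$. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

For measures of equal mass, let $W^2(\mu,\nu)$ be the least value of $\int\|x-y\|^2$ over their couplings.

For an open square $Q$, let $B_Q^2(\mu,\nu)$ be the least value of the same integral over measures on $\bar Q\times\bar Q$ whose marginals agree with $\mu$ and $\nu$ on $Q$. Thus mass may enter or leave through the boundary. The distance $B_Q$ satisfies the triangle inequality, and $B_Q^2$ is convex. See Figalli and Gigli (2010), and Ambrosio et al. (2022, Section 2.2).

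Let $\mu_n$ put unit masses at $n$ i.i.d. uniform points of $[0,1]^k$. We use the following known results:
$$E\,W^2(\mu_n,n\,\mathrm{Leb})=\begin{cases}O(1),&k=1,\\ (1+o(1))\ln n/(4\pi),&k=2,\\ O(n^{1-2/k}),&k\ge3.\end{cases}\tag{5}$$
They can be found, respectively, in Bobkov and Ledoux (2019), Ambrosio et al. (2019), and Goldman and Trevisan (2021). For $k=2$, Ambrosio et al. (2022, Proposition 3.1) also show that
$$E\,B^2_{(0,1)^2}(\mu_n,n\,\mathrm{Leb})=(1+o(1))\ln n/(4\pi).\tag{6}$$

**Lemma 3.** *Let $k=2$ and $1\le H\le N^{1-\epsilon}$ for some fixed $\epsilon>0$. Let $\mathcal V$ be a deterministic family of at most $e^H$ measures of mass $N$ on $\mathbb R^2$. Then w.h.p.*
$$\min_{\nu\in\mathcal V}W^2(\mu_N,\nu)\ge\frac{1-o(1)}{4\pi}\ln\frac NH.$$

*Proof.* Project all measures to the unit torus, which can only decrease $W$. Put $\ell=N\,\mathrm{Leb}$. By (5), $W(\mu_N,\ell)\le\ln N$ w.h.p. By the triangle inequality, we may therefore discard every $\nu$ with $W(\nu,\ell)>2\ln N$.

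Take a grid of $m\asymp H\ln^5N$ equal squares, and put $\bar n=N/m$. Every translate of the grid satisfies
$$\sum_QB_Q^2(\mu,\nu)\le W^2(\mu,\nu).\tag{7}$$
To see this, keep each transport segment whose ends lie in one square. Cut any other segment where it leaves its first square and where it enters its last.

We first replace $\mu_N$ by a Poisson process $\mu$ of intensity $N$.

*One square.* Put $\xi_Q=B_Q(\mu,\ell)$ and $n=\mu(Q)$. Let $\ell_n$ be uniform on $Q$ with mass $n$. Then
$$B_Q(\ell_n,\ell)\le m^{-1/2}|\sqrt n-\sqrt{\bar n}|.$$
Indeed, contract the lighter measure towards the centre of $Q$ until the two densities agree, and fill the remaining frame from the boundary.

The Poisson Chernoff bound gives $P(|\sqrt n-\sqrt{\bar n}|>x)\le2e^{-x^2}$. Together with (6) and scaling, this yields
$$mE\xi_Q^2\ge(1-o(1))\ln\bar n/(4\pi).\tag{8}$$

Given $n$, the variable $B_Q(\mu,\ell_n)$ is a 1-Lipschitz function of $n$ uniform points. Its mean is at most $c_0(\ln(n+2)/m)^{1/2}$. The uniform law on $Q^n$ is an $m^{-1/2}$-Lipschitz image of a standard Gaussian law. Gaussian concentration and the preceding tail bound therefore show that the sub-Gaussian norm of $\xi_Q$ satisfies
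$$\|\xi_Q\|_{\psi_2}^2\le c_0\ln N/m.\tag{9}$$

*Choosing the grid.* Fix $\nu$, and let $\nu_z$ be its translate by $-z$. The average of $\nu_z$ over the torus is $\ell$. Stationarity of $\mu$ and convexity give
$$\int E\,B^2_{Q+z}(\mu,\nu)\,dz=E\int B_Q^2(\mu,\nu_z)\,dz\ge E\xi_Q^2.$$
Hence there is a translate of the grid, depending only on $\nu$, for which $U=\sum_QB_Q^2(\mu,\nu)$ satisfies $EU\ge mE\xi_Q^2$.

*Concentration.* Write $B_Q(\mu,\nu)=d_Q+\zeta_Q$, where $d_Q=B_Q(\ell,\nu)$. The $\zeta_Q$ are independent, and $|\zeta_Q|\le\xi_Q$. By (7), $\sum_Qd_Q^2\le4\ln^2N$. Now
$$U-EU=2\sum_Qd_Q(\zeta_Q-E\zeta_Q)+\sum_Q(\zeta_Q^2-E\zeta_Q^2).$$
Apply the sub-Gaussian Hoeffding inequality to the first sum and Bernstein's inequality to the second. By (9),
$$P(U\le EU-2)\le4\exp(-cm/\ln^3N)\le4\exp(-c_1H\ln^2N).$$
A union bound over $\mathcal V$ multiplies this by $e^H$. Conditioning on $\mu$ having exactly $N$ points multiplies it by at most $3\sqrt N$. The product tends to zero. The lemma follows from (7) and (8), since $\ln\bar n\sim\ln(N/H)$. ∎

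**Proof of Theorem 1: lower bounds.** The optimal array $\theta=(C\otimes R)\Gamma$ is an orthogonal projection of $\Lambda^\sigma$, so it belongs to $\Theta$. Some $\theta_0\in\Theta_0$ therefore satisfies
$$\|\Lambda^\sigma-\theta_0\|_F\le\sqrt{D_K}+N^{-2}.$$

Apply Lemma 2 to the loadings, with $\mathcal S=S(\Theta_0)$ and $H/c\le m\le cN$. Since $S(\Lambda^\sigma)=S(\Lambda)$, inequality (4) gives w.h.p.
$$\sqrt{D_K}+N^{-2}\ge c_1m^{1/2-1/k}.$$
Take $m\asymp H$ if $k=1$, and $m\asymp N$ if $k\ge3$. Both choices are possible because $H=o(N)$.

For $k=2$, map $[-1,1]^2$ affinely onto the unit square, which divides squared distances by four. Apply Lemma 3 to the point measures of the mapped arrays in $\Theta_0$. As $\ln(N/H)\sim\ln p_2$, we obtain $D_K\ge(1-o(1))\pi^{-1}\ln p_2$ w.h.p.

**Proof of Theorem 1: upper bounds.** Additive loadings $\alpha_i+b_j$ have Kronecker form. Take $R=(\alpha,\mathbf 1)$, $C=(\mathbf 1,b)$ and the block-diagonal matrix $F_t=\operatorname{diag}(f_t,f_t')$, so that $k_1=k_2=k+1$. Affine maps preserve additivity. We may therefore work on $[0,1]^k$ and multiply the final cost by four.

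We split recursively, in the spirit of Ajtai, Komlós and Tusnády (1984). Let $s=\lfloor p_1^{1/k}\rfloor$, and start with a single group of $N$ points. At step $l<k$, sort each group of $rp_2$ points on coordinate $l$. Cut it into $s$ consecutive groups of $\lfloor r/s\rfloor p_2$ or $\lceil r/s\rceil p_2$ points. At step $k$, sort on the last coordinate and cut into groups of $p_2$ points. These groups are the rows. Each cut takes a fraction $s^{-1}+O(s^{-2})$ of its parent.

At step $l$, the group containing row $i$ occupies an interval $(\alpha_{il},\alpha_{il}+\beta_{il}]$. This interval runs from the maximum of the preceding group, or from zero, to the group's own maximum. If the group has $n'$ points and its parent has $n$, then $\beta_{il}$ is Beta$(n',n+1-n')$. Since $n'\ge p_2$,
$$E(\beta_{il}-1/s)^2\le c_0s^{-2}(p_2^{-1}+s^{-2}).\tag{10}$$

For $a$ in row $i$, put $v_{al}=(\lambda_{al}-\alpha_{il})/\beta_{il}$. Condition on the groups, their maxima, and the points that attain them. The $v_{al}$ are then independent and uniform, except for at most $k$ coordinates per row which equal one. Replacing the exceptions by fresh uniforms moves the row by at most $\sqrt k$ in Frobenius norm.

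Cut the unit cube into $p_2$ boxes of equal volume and diameter $O(p_2^{-1/k})$, and let $w_1,\dots,w_{p_2}$ be their centres. Then $W^2(\sum_j\delta_{w_j},p_2\mathrm{Leb})=O(p_2^{1-2/k})$. Within each row, assign columns by optimally matching the $v_a$ to the $w_j$. Approximate the loading in cell $(i,j)$ by $\alpha_i+w_j/s$.

By (10) and Minkowski's inequality, the expected squared error of a row is at most
$$s^{-2}\Big[\big(E\,W^2(\mu_{p_2},p_2\mathrm{Leb})\big)^{1/2}+c_0+c_0p_2^{1/2-1/k}\Big]^2.$$
Multiply by $4p_1$ and use (5). This gives $ED_K=O(1/p_1)$ for $k=1$, and $ED_K=O(N^{1-2/k})$ for $k\ge3$. For $k=2$ it gives $ED_K\le(1+o(1))\pi^{-1}\ln p_2$. Together with the lower bound, this implies convergence in probability. ∎

**Proof of Corollary 1.** Let $P$ project onto the orthogonal complement of the range of $C\otimes R$. Then $P\operatorname{Vec}(E_t)=P\operatorname{Vec}(X_t^\sigma)$. The norm that defines $c^*$ is therefore at least
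$$\|P\Lambda^\sigma\Sigma_f\Lambda^{\sigma\prime}P\|\ge\lambda_{\min}(\Sigma_f)\|P\Lambda^\sigma\|_F^2/k\ge\lambda_{\min}(\Sigma_f)D_K/k.$$
For the upper bound, use the minimisers in $D_K$ and set $\operatorname{Vec}(F_t)=\Gamma f_t$. ∎

### A.3 Proof of Theorem 2

Two lists of equal length *match to degree $L$* if every polynomial of degree at most $L$ has the same sum over both.

For $v=(v_1,\dots,v_n)$ in $\mathbb R^d$, let $P_v$ be the density of $(v_{\tau(i)}+z_i)_{i\le n}$. Here $\tau$ is a uniform permutation, and the $z_i$ are independent $N(0,I_d)$.

**Lemma 4.** *Suppose that $v$ and $w$ match to degree $L\ge1$, and that all their points lie in a set of diameter at most $1/100$. Then $\|P_v-P_w\|_1\le3n2^{-L}$, for every $d$.*

*Proof.* We may assume that $n2^{-L}\le1$. Translate the common mean to zero, so that all points have norm at most $1/100$.

Let $\varphi$ be the standard normal density. For $b\in\mathbb C^d$, put $\varphi_b(x)=\varphi(x)e^{b'x-b'b/2}$. Norms of functions are taken in $L^2(dx/\varphi)$ and its tensor powers, unless marked otherwise. Direct integration gives $\|\varphi_b-\varphi\|^2=e^{\|b\|^2}-1$. Define
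$$\bar\varphi_v=\frac1n\sum_i\varphi_{v_i},\qquad\psi_i^v=\varphi_{v_i}-\bar\varphi_v,\qquad s_r(v)=\sum_i(\psi_i^v)^{\otimes r}.$$
For complex $z$ with $|z|\le2$, we have $\|\psi_i^{zv}\|\le\omega:=1/20$, and likewise for $w$.

The Taylor coefficient of order $l$ of $z\mapsto\sum_i\varphi_{zv_i}^{\otimes j}$ is the sum, over the list, of a polynomial of degree $l$. Moreover, $s_r(zv)$ expands into tensor products of such functions. Hence $\bar\varphi_{zv}-\bar\varphi_{zw}$ and $s_r(zv)-s_r(zw)$ are entire in $z$ and are $O(z^{L+1})$ at zero. The Schwarz lemma on $|z|\le2$ gives
$$\|\bar\varphi_v-\bar\varphi_w\|\le2^{-L},\qquad\|s_r(v)-s_r(w)\|\le2^{-L}n\omega^r.\tag{11}$$
Also $\|s_r(v)\|,\|s_r(w)\|\le n\omega^r$, and $s_1=0$.

Put $\tilde P_w(x)=E_\tau\prod_i(\bar\varphi_v+\psi^w_{\tau(i)})(x_i)$. Each factor is within $2^{-L}$ of $\varphi_{w_{\tau(i)}}$ in $L^1$. Thus
$$\|\tilde P_w-P_w\|_1\le(1+2^{-L})^n-1\le2n2^{-L}.$$

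Following Han and Niles-Weed (2024), we expand around the average density:
$$P_v-\tilde P_w=\sum_{I\subset\{1,\dots,n\}}(g^v_{|I|}-g^w_{|I|})(x_I)\prod_{i\notin I}\bar\varphi_v(x_i),$$
where
$$g_l^v=\frac{(n-l)!}{n!}\sum_{i_1,\dots,i_l\text{ distinct}}\psi^v_{i_1}\otimes\dots\otimes\psi^v_{i_l}.$$
Every $\psi_i$ integrates to zero, so the terms are orthogonal in $L^2(dx/\bar\varphi_v^{\otimes n})$. Jensen's inequality gives $\bar\varphi_v\ge\varphi/2$. By Cauchy–Schwarz,
$$\|P_v-\tilde P_w\|_1^2\le\sum_{l=2}^n\binom nl2^l\|g_l^v-g_l^w\|^2.\tag{12}$$

The indicator that $i_1,\dots,i_l$ are distinct equals $\det(1\{i_a=i_b\})_{a,b}$. Expand this determinant. The sum over distinct indices becomes a signed sum over permutations of $\{1,\dots,l\}$, with one tensor factor $s_r$ for each cycle of length $r$. Only derangements contribute, since $s_1=0$. Telescoping with (11) gives
$$\|g_l^v-g_l^w\|\le\binom nl^{-1}l\,2^{-L}\omega^lA_l,\qquad A_l=\frac1{l!}\sum_{\text{derangements}}n^{\#\text{cycles}}.$$

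By the exponential formula, for $0\le x\le1/2$,
$$\sum_lA_lx^l=\exp\Big(n\sum_{r\ge2}x^r/r\Big)\le e^{nx^2}.$$
Taking $x=\frac12\sqrt{l/n}$ gives $A_l\le3^l(n/l)^{l/2}\le3^l\binom nl^{1/2}$. So (12) is at most $4^{-L}\sum_ll^2(18\omega^2)^l\le4^{-L}$. The triangle inequality completes the proof. ∎

From now on, put $L=\lceil2\log_2N\rceil$ and $\delta=(200\|\Sigma_f\|^{1/2})^{-1}$. Call an array $\theta$ a *substitute* for $\Lambda$ if both can be divided into corresponding groups such that each pair of groups matches to degree $L$ and lies in a set of diameter at most $\delta/\sqrt T$. Matching moments locally is a classical device for ordinary normal mixtures (Ghosal and van der Vaart, 2007).

**Lemma 5.** *Let Assumption 1 hold. Suppose that $\theta$ is w.h.p. a substitute for $\Lambda$, and that $(\Lambda,\theta)$ is independent of the factors and errors. Then a randomised layout brings the law of the panel within total variation $o(1)$ of the law of $Y_{ij,t}=\theta_{ij}'f_t+e_{ij,t}$, where the $e_{ij,t}$ are independent standard normal errors.*

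*Proof.* Put $\Phi=(f_1,\dots,f_T)'$. Condition on $\Lambda$, $\theta$ and $\Phi$. W.h.p. $\theta$ is a substitute and $\|\Phi\|^2\le4T\|\Sigma_f\|$. On this event, Lemma 4 applies in each group to the means $\Phi\lambda_a$ and $\Phi\theta_{ij}$.

The groups are conditionally independent. Hence the laws of the two unordered sets of $N$ series differ by at most $3N2^{-L}\le3/N$. Unconditionally, they differ by $o(1)$.

Now take the conditional law of the arrangement of $Y$ given its unordered set of series. Apply this kernel to the unordered series from (1). A Markov kernel cannot increase total variation distance. ∎

It remains to construct substitutes of the form (3).

**Proof of Theorem 2(i).** We use Theorem 4 of Kane (2015). Let $\nu$ be a Borel probability measure on a path-connected space. Let $\mathcal P$ be a nonzero finite-dimensional space of bounded continuous functions of $\nu$-mean zero, and put
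$$\chi=\sup_{0\ne P\in\mathcal P}\frac{\sup P}{|\inf P|}.$$
The theorem states that, for every integer $M>(\dim\mathcal P-1)(\chi+1)$, there are $M$ points over which every $P\in\mathcal P$ sums to zero.

Split the series, by index, into $q$ subpanels. Each has $p_1p$ series, where $p$ is $\lfloor p_2/q\rfloor$ or $\lceil p_2/q\rceil$. Consider one subpanel.

Divide $[-1,1]^k$ into equal cubes $Q_1,\dots,Q_r$ of side $h\asymp T^{-1/2}$, ordered so that consecutive cubes share a face. Take $h$ small enough that each box $\mathcal B_j=Q_j\cup Q_{j+1}$ has diameter at most $\delta/\sqrt T$. Subdivide the cubes into *small cubes* of side $h/(4kL^2)$, and put $d=(L+1)^k$.

The expected number of loadings in a small cube is at least $cp\,p_1T^{-k/2}L^{-2k}$. By hypothesis, this is of larger order than $dp$. There are at most $p_1$ small cubes, so Chernoff's bound shows that w.h.p. each contains at least $10dp$ loadings. Off this event, define the substitute array to be zero.

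Share the points of each small cube as equally as possible among the one or two boxes that contain it. Then, for $j=1,\dots,r-2$ in turn, move fewer than $p$ points of $Q_{j+1}$ from group $j$ to group $j+1$, so that the size of group $j$ is a multiple of $p$. The size of the last group is then also a multiple of $p$. Every group lies in its box and retains at least $4dp$ points in each small cube of that box.

Take a group of $Mp$ points, and let $P\ge0$ be a polynomial of degree at most $L$ on its box. Markov's polynomial inequality bounds each partial derivative by $2L^2h^{-1}\sup P$. So $P\ge\frac12\sup P$ on the small cube containing its maximiser. Consequently
$$\text{the group average of }P\ \ge\ (2d/M)\sup P.$$

Apply Kane's theorem on the box, with $\nu$ the empirical law of the group and $\mathcal P$ the polynomials of degree at most $L$ and mean zero. The last display, applied to $P-\inf P$, gives $\chi+1\le M/(2d)$. Also $\dim\mathcal P\le d$. We obtain $M$ points in the box which, repeated $p$ times each, match the group to degree $L$.

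Over all groups, this produces $p_1$ points. List them in uniformly random order as the rows of $R^{(l)}$, independently for the subpanels $l=1,\dots,q$. Put $R=(R^{(1)},\dots,R^{(q)})$, and let $C$ contain the indicators of the $q$ corresponding blocks of columns. The loadings in (3) are then a substitute w.h.p., and Lemma 5 applies.

Finally, $C'C/p_2\to I_q/q$. First and second moments are matched, so $R^{(l)\prime}R^{(l)}/p_1\to E\lambda_a\lambda_a'$. Under the random row orders, each off-diagonal block of $R'R/p_1$ has as its mean the product of two sample means, and its entries have variance $O(1/p_1)$. Hence, in probability,
$$R'R/p_1\to I_q\otimes\operatorname{Var}(\lambda_a)+\mathbf 1\mathbf 1'\otimes E\lambda_aE\lambda_a',$$
which is positive definite. ∎

**Proof of Theorem 2(ii).** We first reduce the number of distinct loadings, by a version of the degree principle for symmetric polynomials (Timofte, 2003).

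Divide $[-1,1]^k$ into $O(T^{k/2})$ cubes of half-side $r$, where $4r\sqrt k\le\delta/\sqrt T$. Take one cube, move its centre to zero, and let $v_1,\dots,v_n$ be its loadings. Let $M\in\{L+1,L+2\}$ be even. For $t>0$, minimise over $w\in(\mathbb R^k)^n$ the coercive function
$$\sum_{i,l}w_{il}^M+t\sum_{1\le|\alpha|\le L}\Big(\sum_iw_i^\alpha-\sum_iv_i^\alpha\Big)^2,$$
where $\alpha$ ranges over multi-indices. Comparison with $w=v$ bounds the minimum by $nkr^M$. Therefore $|w_{il}|\le(nk)^{1/M}r\le2r$.

At a minimiser, every $w_i$ solves the same system
$$x_l^{M-1}=P_l(x),\qquad l=1,\dots,k,$$
for some polynomials $P_l$ of degree less than $M-1$. On the solution set, every polynomial reduces to a combination of the $(M-1)^k$ monomials whose exponents are all below $M-1$. Polynomials interpolate arbitrary values on finite sets, so there are at most $(M-1)^k$ solutions.

Let $t\to\infty$ along a sequence for which the minimisers converge. The limit matches $v$ to degree $L$ and has at most $(M-1)^k$ distinct points. Over all cubes, we obtain a substitute list with at most $J=O(T^{k/2}L^k)$ distinct values.

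We now arrange this list so that it has few distinct columns. Put $b=\lfloor p_1/J\rfloor+1$, which is at least $p_1^{\epsilon/2}$ for large $N$. Suppose that $p\ge2$ columns remain empty, and put $d=p-\lceil p/b\rceil\ge1$. The remaining $p_1p$ points contain at least
$$\frac{p_1p}{d}-J\ge\frac{p_1b}{b-1}-J\ge p_1$$
disjoint blocks of $d$ equal points. Placing one block in each row fills $d$ identical columns and leaves $\lceil p/b\rceil$ columns empty.

After at most $\lceil2/\epsilon\rceil$ rounds, one column remains. The array thus has at most $q=1+\lceil2/\epsilon\rceil$ distinct columns. Use them as the blocks of $R$, and let $C$ indicate the column types, padding with zeros if necessary. Lemma 5 completes the proof. ∎

### A.4 Proof of Theorem 3

Put $\bar S(\theta)=E\,S(\theta+T^{-1/2}\eta)$, where $\eta$ is standard normal. This function also satisfies (4). For fixed $\theta$, independence across cells and Cauchy–Schwarz give
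$$E\|S(\theta+T^{-1/2}\eta)-\bar S(\theta)\|_1\le\sqrt m\Big(\sum_aE\|G(\theta_a+T^{-1/2}\eta_a)-G(\theta_a)\|^2\Big)^{1/2}\le c_0\rho\sqrt{Nm}.\tag{13}$$
The choice of $m$ ensures that $\rho\to0$.

*Under $H_0$.* Condition on the drawn cells, the deleted rows and the common component. Then $y=\theta+T^{-1/2}z$, where $z$ is standard normal and every coordinate matrix of $\theta$ has rank at most $K$.

Each coordinate matrix of $\hat\theta-\theta$ has rank at most $2K$. Its spectral norm is at most twice that of the corresponding noise matrix. A standard Gaussian $p_1\times p_2$ matrix has expected norm at most $2\sqrt{p_1}$, so $E\|\hat\theta-\theta\|_F\le c_0\sqrt{p_1/T}$. By (4),
$$E\|\bar S(\hat\theta)-\bar S(\theta)\|_1\le c_0\rho\sqrt{Np_1}.$$
Apply (13) to $y$ and, conditionally on $\hat\theta$, to $y^*$. Since $p_1\le m$, we get $E\Delta\le c_0\rho$. By Markov's inequality, the rejection probability is at most $c_0\sqrt\rho$, uniformly over $H_0$.

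*Under $H_1$.* Whatever the layout, the series drawn in Step 1 have uniformly random indices, independent of the data. Let $\Lambda_0$ be their $k\times k$ loading matrix. Given the factors, the drawn indices and $Z$, the other $N-k$ projected series are i.i.d.:
$$y_a=A\lambda_a+T^{-1/2}z_a,\qquad z_a\sim N(0,I_k),$$
where
$$A=(Z'Z/T)^{-1/2}Z'\Phi/T=(\Lambda_0\Sigma_f\Lambda_0'+I_k)^{-1/2}\Lambda_0\Sigma_f+o_P(1).$$
The matrix $\Lambda_0$ has a fixed law and is almost surely invertible. So $\|A\|$ and $\|A^{-1}\|$ are $O_P(1)$.

Fix $b$, and work on the event that both norms are at most $b$. For large $T$, the density of $y_a$ is at least $\kappa$ on $[-\kappa,\kappa]^k$, for some $\kappa=\kappa(b)>0$. Lemma 2, with $\mathcal S=\bar S(\Theta_0)$, gives w.h.p.
$$\min_{\theta_0\in\Theta_0}\Big\|\sum_aG(y_a)-\bar S(\theta_0)\Big\|_1\ge c(b)\sqrt{Nm},\tag{14}$$
where the sum runs over all $N-k$ series. This event does not involve the layout.

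Deleting the drawn rows changes the sum by at most $kp_2$. Padding $\hat\theta$ with zero rows changes $\bar S(\hat\theta)$ by at most $kp_2$. Both changes are $o(\sqrt{Nm})$. The padded array lies in $\Theta$ w.h.p., because $\|\hat\theta\|_F^2\le\sum_a\|y_a\|^2=O_P(N)$.

Lemma 1, together with (4) and (14), now yields
$$\|S(y)-\bar S(\hat\theta)\|_1\ge(c(b)-o(1))\sqrt{Nm}.$$
Applying (13) to $y^*$ gives $\Delta\ge c(b)-o_P(1)$, which exceeds $\sqrt\rho$ w.h.p. None of these probability bounds depends on the layout. Letting $b\to\infty$ completes the proof. ∎

## References

Ajtai, M., J. Komlós and G. Tusnády (1984). On optimal matchings. *Combinatorica* 4.

Ambrosio, L., M. Goldman and D. Trevisan (2022). On the quadratic random matching problem in two-dimensional domains. *Electronic Journal of Probability* 27. arXiv:2110.14372.

Ambrosio, L., F. Stra and D. Trevisan (2019). A PDE approach to a 2-dimensional matching problem. *Probability Theory and Related Fields* 173.

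Bobkov, S. and M. Ledoux (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Memoirs of the AMS* 261.

Bonhomme, S., T. Lamadon and E. Manresa (2022). Discretizing unobserved heterogeneity. *Econometrica* 90.

Cai, C., R. Chen and H. Xiao (2022). KoPA: automated Kronecker product approximation. *Journal of Machine Learning Research* 23.

Cen, Z. and C. Lam (2025). On testing Kronecker product structure in tensor factor models. arXiv:2501.11208.

Figalli, A. and N. Gigli (2010). A new transportation distance between non-negative measures, with applications to gradients flows with Dirichlet boundary conditions. *Journal de Mathématiques Pures et Appliquées* 94.

Ghosal, S. and A. van der Vaart (2007). Posterior convergence rates of Dirichlet mixtures at smooth densities. *Annals of Statistics* 35.

Gleich, D. F. (2024). Better than best low-rank approximation with the singular value decomposition. arXiv:2402.18427.

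Goldman, M. and D. Trevisan (2021). Convergence of asymptotic costs for random Euclidean matching problems. *Probability and Mathematical Physics* 2.

Han, Y. and J. Niles-Weed (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

He, Y., X.-B. Kong, L. Trapani and L. Yu (2021). Vector or matrix factor model? A strong rule helps! arXiv:2110.01008. Also titled *One-way or two-way factor model for matrix sequences?*

Kane, D. M. (2015). Small designs for path-connected spaces and path-connected homogeneous spaces. *Transactions of the AMS* 367. arXiv:1112.4900.

Timofte, V. (2003). On the positivity of symmetric polynomial functions. Part I: general results. *Journal of Mathematical Analysis and Applications* 284.

Wang, D., X. Liu and R. Chen (2019). Factor models for matrix-valued high-dimensional time series. *Journal of Econometrics* 208.
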